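# Stochastic Weakly Convex Optimization on a Fixed Manifold Under Heavy-Tailed Noise: Nearly Matching Exponents in Large Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Known rates for stochastic weakly convex optimization on manifolds are dimension-free, and the standard lower bounds let the dimension grow with the accuracy. We ask what the problem costs on one fixed compact manifold of dimension $d$. The subgradient noise has a bounded $p$-th central moment, with $p\in(1,2]$ and $q=p/(p-1)$. The task is to find an $\varepsilon$-stationary point that is no worse than the starting point. For $d\ge q+1$ we solve it with high probability using $\tilde O(\varepsilon^{-\alpha})$ stochastic subgradients, where

$$\alpha=q+\frac{2d(d-1)}{d^2+(2q+3)d-(q+1)(q+2)}<q+2 .$$

For $d\ge 4q+4$ we prove that no randomized algorithm can lower this exponent by more than $4(q+2)(q-1)/d^3<0.01$, even for smooth objectives. Under bounded variance the optimal exponent is therefore $4-16/d+136/d^2+O(d^{-3})$. On spheres the lower bound holds for stationarity alone. All constants may depend on the manifold.

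## 1 Introduction

We study the problem

$$\min_x f(x):=\mathbb E_\zeta[f(x,\zeta)]\quad\text{subject to }x\in\mathcal M, \tag{1}$$

where $\mathcal M$ is a compact manifold of dimension $d$ and $f$ is weakly convex, hence possibly nonsmooth and nonconvex. The main example is the Stiefel manifold $\mathrm{St}(n,r)$, which arises in principal component analysis and dictionary learning.

Under bounded variance, the Riemannian stochastic subgradient method reaches an $\varepsilon$-stationary point after $O(\varepsilon^{-4})$ queries (Li et al., 2021). Anonymous (n.d.) treated noise with only a bounded $p$-th central moment ($p$-BCM). They obtained $O(\varepsilon^{-2q})$ for a clipped method, where $q=p/(p-1)$, and pointed out that no lower bound was known on manifolds.

A natural guess for the true complexity is $\varepsilon^{-q-2}$, the dimension-free optimum for smooth Euclidean problems (Zhang et al., 2020; Arjevani et al., 2023). However, the instances behind that bound have dimension polynomial in $1/\varepsilon$. They do not say what happens when the manifold is given and the accuracy is increased.

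We show that the guess is wrong on every compact manifold, and for $d\ge4q+4$ we locate the true exponent in a very short interval. Two features of the oracle determine it. First, a steep slope is much cheaper to detect than a gentle one. Second, function values are available only by integrating noisy subgradients. As a result, the difficulty of finding a low region is governed by its capacity in dimension $d-q$, whereas the difficulty of leaving it is governed by the area of its boundary.

### 1.1 Main contributions

- **A faster algorithm.** For $d\ge q+1$ we attain the exponent $\alpha$ of the abstract, with polylogarithmic dependence on the failure probability (Theorem 4.1). In smaller dimensions we attain $q+q/(q+1)$. Both are below $q+2$.
- **A nearly matching lower bound.** For $d\ge4q+4$ and on every compact manifold, the exponent $\alpha$ is within $4(q+2)(q-1)/d^3$ of optimal among randomized algorithms (Theorem 4.2). The output must be no worse than the starting point, which rules out maximizers. On spheres this requirement can be dropped.
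- **The dependence on dimension.** The two bounds determine the optimal exponent up to $O_q(d^{-3})$ (Corollary 4.1). The hard instances are smooth, so in this range nonsmoothness changes the exponent by at most the same small gap.

## 2 Related Work

### 2.1 Weakly convex stochastic optimization

Davis & Drusvyatskiy (2019) proved the rate $\varepsilon^{-4}$ in terms of the Moreau envelope. Li et al. (2021) and Davis et al. (2025) extended it to the Stiefel manifold and to proximally smooth sets. Li & Pan (2026) showed that in unrestricted dimension this rate is optimal even without noise.

### 2.2 Stochastic optimization under heavy-tailed noise

Zhang et al. (2020) analyzed clipping under $p$-BCM noise for smooth objectives. Zhu et al. (2025) treated weakly convex objectives in Euclidean space, and Anonymous (n.d.) treated them on the Stiefel manifold. These rates are all dimension-free. Our hard oracle uses the rare informative answers of Arjevani et al. (2023) and Zhang et al. (2020).

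### 2.3 Stationary points in fixed dimension

Most earlier work assumes exact values and gradients. Sampling followed by descent goes back to Aldous (1983) and Vavasis (1993). Trapping a descent path by cuts is due to Bubeck & Mikulincer (2020); see also Hollender & Zampetakis (2023). Lower bounds based on a hidden descending path appear in Vavasis (1993) and Bubeck & Mikulincer (2020). Ou (2026) recently determined the noiseless randomized exponent on the cube for $d\ge3$.

The closest stochastic work is Ou & Wang (2026), on smooth Polyak–Łojasiewicz objectives under heavy tails. In fixed dimension they combine trapping with stochastic line integrals shared along a dyadic tree, and we use both ideas. Our hitting estimate is a case of the link between percolation and capacity (Lyons, 1992). To our knowledge, the probing and exploration steps below and the recursive noisy hard instance are new.

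### 2.4 Notations

We write $|\cdot|$ for the Euclidean norm and for cardinality. The geodesic distance $\mathrm{dist}$ is rescaled so that $\mathcal M$ has diameter below $1$, and $B(z,r)$ is a closed geodesic ball. Positive constants $c,C$ may change between lines. They may depend on $\mathcal M$ and the problem parameters, but not on $\varepsilon$ or the failure probability $\delta$. The symbol $\asymp$ means equality up to such constants, and $\tilde O$ also hides powers of $\log(1/(\varepsilon\delta))$.

## 3 Preliminaries

Let $\partial_{\mathcal R}f(x)$ be the projection of $\partial f(x)$ onto the tangent space $T_x\mathcal M$. Fix $\rho,G,\sigma>0$ and $p\in(1,2]$.

**Assumption 3.1.** *$\mathcal M$ is a compact connected smooth submanifold of a Euclidean space, without boundary, of dimension $d$.*

**Assumption 3.2.** *On an open convex set containing $\mathcal M$, $f$ is $G$-Lipschitz and $f+\frac\rho2|\cdot|^2$ is convex.*

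**Assumption 3.3.** *A query at $x\in\mathcal M$ draws a fresh sample and returns only a vector $g\in T_x\mathcal M$, with $\mathbb Eg\in\partial_{\mathcal R}f(x)$.*

**Assumption 3.4.** *This vector satisfies $\mathbb E|g-\mathbb Eg|^p\le\sigma^p$.*

For $x,y\in\mathcal M$, the part of $y-x$ normal to $T_x\mathcal M$ has norm at most $|y-x|^2/(2\,\mathrm{reach}\,\mathcal M)$ (Federer, 1959). With $\tau=\rho+G/\mathrm{reach}\,\mathcal M$, this gives

$$f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac\tau2|y-x|^2,\qquad v\in\partial_{\mathcal R}f(x). \tag{2}$$

Fix $\lambda\in(0,1/\tau)$ and define

$$f_\lambda(x)=\min_{y\in\mathcal M}\Phi_x(y),\qquad \Phi_x(y)=f(y)+\frac{|y-x|^2}{2\lambda},\qquad \Theta(x)=\frac{|\hat x-x|}{\lambda}.$$

Here $\hat x$ minimizes $\Phi_x$. If there are several minimizers, we take one farthest from $x$.

Given a starting point $x_0$, we call $x$ an **$\varepsilon$-solution** if

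$$\Theta(x)\le\varepsilon\quad\text{and}\quad f_\lambda(x)\le f(x_0). \tag{3}$$

Let $N(\varepsilon)$ be the least number of queries with which a randomized algorithm returns an $\varepsilon$-solution with probability at least $2/3$, for every admissible objective, oracle and $x_0$.

**Remark 3.1.** *The second condition in (3) is natural on a compact manifold, where the global maximizer of a smooth objective is also stationary.*

## 4 Main Results

Section 4.1 gives the algorithm and Section 4.2 the lower bound. Throughout,

$$\Lambda=d^2+(2q+3)d-(q+1)(q+2),\qquad \beta_+=\frac{2d(d-1)}{\Lambda}=2-\frac{2(q+2)(2d-q-1)}{\Lambda}. \tag{4}$$

### 4.1 An algorithm under the $p$-BCM noise

Suppose $d\ge q+1$ and put $T=\varepsilon^{-q-\beta_+}$. Let $w$ and $R$ be the numbers $\varepsilon^{1-\beta_+/2}$ and $\varepsilon^{1-\beta_+(d+q+1)/(2d-2)}$, rounded up to powers of two. Then $\varepsilon\le w\le R\le1$, and (4) gives

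$$w^2\varepsilon^{-q-2}\ \asymp\ R^{q-d}w^{-2q}\ \asymp\ (R/w)^{d-1}w^{-q}\ \asymp\ T. \tag{5}$$

These are the costs of descending, probing and scanning a boundary, respectively.

**Tree.** For $s=1,\frac12,\dots,w=2^{-J}$, take a maximal $s$-separated subset of $\mathcal M$. Its points are the *nodes of size $s$*. The parent of a node is a nearest node of twice its size, so all descendants of a node of size $s$ lie within distance $2s$ of it. The nodes of size $w$ are the *leaves*. Each node counts as its own ancestor. The *shell* of $B(z,r)$ is the set of leaves $u$ with $|\mathrm{dist}(u,z)-r|\le3w$.

**Labels.** To *label* a leaf is to estimate its envelope value, relative to the root, within $w^2$. We add estimates along its path in the tree and store them for reuse. Any other point is labelled through a nearest leaf.

**Descent.** The routine $\mathrm{Improve}(x,Y)$ starts from $x$ or from a better point of $Y$. It then takes proximal steps until it either finds a stationary point, which ends the algorithm, or has lowered the envelope by a fixed multiple of $w^2$. Appendix B specifies this routine and the constant $C_1$ below.

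---

**Algorithm 1** Probe, explore, trap

1. **Probe.** Repeat $O(J\log(2/\delta))$ times:
   - Keep all nodes of size at least $R$.
   - Keep each child of a kept node of size at most $R$ independently, with probability $2^{-(d-q)}$.
   - Label the kept leaves, unless labelling all kept nodes would cost more than $4J+6$ times its expected cost.

   Set $x\leftarrow\mathrm{Improve}(x_0,\text{labelled leaves})$.

2. **Explore.** Set $Z=\emptyset$, and let $Y$ consist of the leaves within $3w$ of $x$. Leaves are labelled on entering $Y$. Call a leaf *low* if its label is at most that of $x$ plus $(C_1+3)w^2$. While $Y$ has a low leaf $u$ with no *closed* ancestor:
   - Add $u$ to $Z$.
   - Close each ancestor of $u$ that has at least $(s/w)^{d-q}$ descendants in $Z$, where $s$ is its size.
   - For each newly closed node $z$ of size $s$, add the shell of $B(z,6s)$ to $Y$.

   Set $x\leftarrow\mathrm{Improve}(x,Y)$. Let $U$ be one of these balls containing $x$, and $r$ its radius.

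3. **Trap.** While $r>w$:
   - Cover $U$ by $O(1)$ balls of radius $r/2$, and label the union $Y$ of their shells.
   - Set $x\leftarrow\mathrm{Improve}(x,Y\cap U)$.
   - Intersect $U$ with a covering ball that contains $x$, and halve $r$.

   Finally, run $\mathrm{Improve}(x,\text{all leaves in }U)$.

---

**Theorem 4.1.** *Suppose Assumptions 3.1–3.4 hold and $d\ge q+1$. For $\varepsilon,\delta\in(0,1/2)$, Algorithm 1 returns an $\varepsilon$-solution with probability at least $1-\delta$, using*

$$\tilde O\big(\varepsilon^{-q-\beta_+}\big)$$

*queries. If $d<q+1$, the same holds with $d$ replaced by $q+1$ in all parameters, so that $\beta_+=q/(q+1)$.*

Sub-Weibull noise has finite variance, so Theorem 4.1 covers it with $q=2$ for every fixed tail parameter.

### 4.2 A lower bound under the $p$-BCM noise

For $d\ge4q+4$, let $\beta_-$ be the smaller root of

$$P(\beta)=(d+3q+3)\beta^2-(\Lambda+2d+2q-2)\beta+2d(d-1). \tag{6}$$

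**Theorem 4.2.** *Suppose Assumption 3.1 holds and $d\ge4q+4$. Fix $\eta>0$ and let $\varepsilon$ be sufficiently small. For every randomized algorithm making at most $\varepsilon^{-q-\beta_-+\eta}$ queries, there is an instance satisfying Assumptions 3.2–3.4 on which it returns an $\varepsilon$-solution with probability at most $1/10$. The objective has a $\rho$-Lipschitz gradient. If $\mathcal M$ is a sphere, the same holds for the sole requirement $\Theta(x)\le\varepsilon$. Moreover,*

$$0<\beta_+-\beta_-<\frac{4(q+2)(q-1)}{d^3}<0.01. \tag{7}$$

Expanding (4) gives the following consequence.

**Corollary 4.1.** *Suppose Assumptions 3.1–3.4 hold and $d\ge4q+4$. As $\varepsilon\to0$, every limit point of $\log N(\varepsilon)/\log(1/\varepsilon)$ lies in $[q+\beta_-,q+\beta_+]$. In particular, it equals*

$$q+2-\frac{4(q+2)}{d}+\frac{2(q+2)(5q+7)}{d^2}+O_q(d^{-3}).$$

The table shows the exponents for some Stiefel manifolds, rounded outward.

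| Manifold | $d$ | $p$ | Lower bound | Upper bound | Clipped method ($2q$) |
|---|---|---|---|---|---|
| $\mathrm{St}(6,3)$ | 12 | 2 | 3.2200 | 3.2223 | 4 |
| $\mathrm{St}(10,3)$ | 24 | 2 | 3.5076 | 3.5082 | 4 |
| $\mathrm{St}(20,5)$ | 85 | 2 | 3.8288 | 3.8289 | 4 |
| $\mathrm{St}(10,3)$ | 24 | 3/2 | 4.4290 | 4.4301 | 6 |
| $\mathrm{St}(20,5)$ | 85 | 3/2 | 4.7916 | 4.7918 | 6 |

## 5 Conclusion

On every fixed compact manifold, the dimension-free rates can be improved by a power of $\varepsilon$. For $d\ge4q+4$ we have determined that power up to the gap (7).

We have not closed this gap, and we prove no lower bound for $d<4q+4$. The hard oracle uses rare large errors, so Theorem 4.2 does not cover sub-Weibull noise. Except on spheres, it also uses the value condition in (3). Finally, the constants of Algorithm 1 can be exponential in $d$, so its advantage is asymptotic in $\varepsilon$.

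## A Estimation Under Heavy-Tailed Noise

We use the median-of-means bound of Bubeck et al. (2013). If $\mathbb E|X-\mathbb EX|^p\le a^p$, then $C(1+(a/\gamma)^q)\log(2/\delta')$ independent copies of $X$ estimate $\mathbb EX$ within $\gamma$ with probability at least $1-\delta'$. For vectors we apply it to each coordinate.

**Reduction to small $\lambda$.** It suffices to prove Theorem 4.1 for one sufficiently small constant parameter $\lambda'\le\lambda$, and the algorithm uses that parameter internally. Indeed, let $x$ be an $\varepsilon$-solution for $\lambda'$, with proximal point $x'$. Then $|x-x'|\le\lambda'\varepsilon$, and $x'$ has a Riemannian subgradient of norm at most $\varepsilon$. By (2), any $\lambda$-proximal point $y$ of $x$ satisfies

$$\frac{|y-x|^2-|x'-x|^2}{2\lambda}\le f(x')-f(y)\le\varepsilon|y-x'|+\frac\tau2|y-x'|^2 .$$

Since $\lambda\tau<1$, we get $|y-x|\le C\varepsilon$. Also $f_\lambda\le f_{\lambda'}$, so $x$ is a $C\varepsilon$-solution for $\lambda$.

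In Appendices A–C we therefore take $\lambda$ small and write $\varphi=f_\lambda$. We always have $|\hat x-x|\le2G\lambda$. For $\lambda\le1/(6\tau)$, optimality of $\hat x$, inequality (2) and Federer's inequality give

$$\Phi_x(y)\ge\varphi(x)+\frac{|y-\hat x|^2}{4\lambda}. \tag{8}$$

Adding two copies of (8) gives $|\hat x-\hat y|\le2|x-y|$.

**Lemma A.1.** *Each task below can be done with failure probability $\delta'$, at the stated cost times logarithmic factors.*

1. *Given $x$ and $\gamma\le1$, find $\tilde x$ with $\Phi_x(\tilde x)\le\varphi(x)+\gamma$. The cost is $C\gamma^{-q/2}$.*
2. *Given $\mathrm{dist}(x,y)\le2s$ and $\gamma\le s^2\le1$, estimate $\varphi(x)-\varphi(y)$ within $\gamma$. The cost is $C(s/\gamma)^q$.*

*Proof.* Let $\omega:[0,1]\to\mathcal M$ be a smooth curve of speed at most $Cs$. By (2), wherever $f\circ\omega$ is differentiable, its derivative equals $\langle v,\omega'\rangle$ for every Riemannian subgradient $v$. Thus one query at a uniformly random parameter gives an unbiased estimate of $f(\omega(1))-f(\omega(0))$, with $p$-th moment at most $(Cs)^p$. Estimating this *line integral* within $\gamma\le s$ costs $C(s/\gamma)^q$, up to logarithms.

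(1) Near $x$, parametrize $\mathcal M$ as a graph $u\mapsto x+u+\nu(u)$ over a fixed small ball in $T_x\mathcal M$. In this chart $f$ is $C$-weakly convex, and $|u|^2+|\nu(u)|^2$ has Hessian at least $I$. For small $\lambda$ the chart contains $\hat x$, and $\Phi_x$ becomes a strongly convex Lipschitz function $\Psi$. Let $u^*$ be its minimizer.

Suppose we know a point within distance $r$ of $u^*$. Let $D$ be the part of the chart within distance $r$ of that point. Run the center-of-gravity method on $D$, with subgradients estimated within $ar$ for a small constant $a$. A point discarded by the cut at $u_k$ has value at least $\Psi(u_k)-2ar^2$.

Each cut removes at least a fraction $1/e$ of the volume (Grünbaum, 1960). After $O(\log(2/r))$ cuts, some point of $u^*+ar(D-u^*)$ has therefore been discarded. Hence $\min_k\Psi(u_k)\le\Psi(u^*)+Car^2$. Comparing the $u_k$ by line integrals of accuracy $ar^2$ selects a point with gap at most $Car^2$. For small $a$ it lies within $r/2$ of $u^*$. This round costs $Cr^{-q}$ up to logarithms, and we repeat until $r\asymp\sqrt\gamma$.

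(2) Compute $\tilde x$ and $\tilde y$ with gaps $\gamma/3$. By (8) they are within $Cs$ of each other. Estimate $f(\tilde x)-f(\tilde y)$ by a line integral, and add the two known quadratic terms. ∎

We estimate each edge of the tree within $w^2/(J+1)$. Labels then have error at most $w^2$, and

$$\text{a node of size }s\text{ costs }\tilde O\big((s/w^2)^q\big). \tag{9}$$

## B Proof Sketch of Theorem 4.1

A probe is a random set of dimension $q$. By (9), it costs the same at every scale below $R$. Probes hit every sufficiently large, well-spread set of leaves, so after Step 1 no such set lies below the current level. Step 2 would construct such a set if it ran for long. It therefore stops early, having trapped the iterate in a ball of radius $O(R)$, where Step 3 can afford to scan boundaries.

We first show that leaves represent the sublevel sets of $\varphi$.

**Lemma B.1.** *There is a constant $C_1$ such that every $y\in\mathcal M$ has a leaf $u$ with $\mathrm{dist}(u,y)\le3w$ and $\varphi(u)\le\varphi(y)+C_1w^2$.*

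*Proof.* Put $a=(y-\hat y)/\lambda$, so that $|a|\le2G$ and

$$\varphi(u)\le\varphi(y)+\langle a,u-y\rangle+|u-y|^2/(2\lambda).$$

Follow a geodesic from $y$ for distance $2w$, against the tangential part of $a$, and take a nearest leaf $u$. If that part vanishes, use any direction. The tangential part contributes at most $Cw^2$, because the rounding error is at most half the step. The normal part also contributes at most $Cw^2$. ∎

**The routine Improve.** If some label in $Y$ is at least $2w^2$ below that of $x$, start at the point of $Y$ with the smallest label. Otherwise start at $x$. The starting value is at most $\min\{\varphi(x),\min_Y\varphi+4w^2\}$.

At the current point $y$, compute $\tilde y$ with gap $\lambda\varepsilon^2/16$. By (8), $|\tilde y-\hat y|\le\lambda\varepsilon/2$. If $|\tilde y-y|\le\lambda\varepsilon/2$, output $y$, which has $\Theta(y)\le\varepsilon$. Otherwise move to $\tilde y$, noting that

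$$\varphi(\tilde y)\le f(\tilde y)\le\varphi(y)-\lambda\varepsilon^2/16 .$$

Make $\lceil16(C_1+10)w^2/(\lambda\varepsilon^2)\rceil$ such steps.

**Lemma B.2.** *Improve$(x,Y)$ costs $\tilde O(T)$. It either outputs $y$ with $\Theta(y)\le\varepsilon$ and $\varphi(y)\le\varphi(x)$, or returns $x'$ with*

$$\varphi(x')\le\min\{\varphi(x),\min\nolimits_Y\varphi\}-(C_1+6)w^2. \tag{10}$$

*If it starts in a closed set on whose boundary $\varphi\ge\varphi(x)+w^2$, it stays in that set.*

*Proof.* The cost follows from Lemma A.1 and (5), and (10) from the decrease per step. For the last claim, consider the points of $\mathcal M$ within Euclidean distance $|y-\tilde y|$ of $\tilde y$. For small $\lambda$ they form a connected set containing $y$ and $\tilde y$. On this set, $\varphi\le\Phi_y(\tilde y)<\varphi(x)+w^2$. ∎

Call a set of leaves *spread* if every node of size $s$ has at most $2(s/w)^{d-q}$ descendants in it. Put $m=\lceil(R/w)^{d-q}\rceil$.

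**Lemma B.3.** *A probe keeps a leaf of a given spread set of $m$ leaves with probability at least $1/(2J+3)$.*

*Proof.* Each leaf is kept with probability $\pi=(w/R)^{d-q}$. The number $X$ of kept leaves in the set thus has $\mathbb EX\ge1$. Two leaves whose lowest common ancestor has size $s\le R$ are both kept with probability $\pi^2(R/s)^{d-q}$. Other pairs are independent. For a fixed first leaf, each $s$ contributes at most $2\pi$. Hence

$$\mathbb EX^2\le(\mathbb EX)^2+2(J+1)\mathbb EX,$$

and we apply $\mathbb P(X>0)\ge(\mathbb EX)^2/\mathbb EX^2$. ∎

## C The Upper Bound

### C.1 Proof of Theorem 4.1

There are at most $\mathrm{poly}(1/\varepsilon)\log(2/\delta)$ calls to Lemma A.1. We choose $\delta'$ so that all succeed with probability at least $1-\delta/2$, and argue on this event. We stop the algorithm if it exceeds the claimed budget.

We use two counting bounds:

- A ball of radius $r\ge t$ contains at most $C(r/t)^d$ nodes of size $t$.
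- Its shell lies below at most $C(r/t)^{d-1}$ nodes of size $t$.

Both follow from volume bounds in geodesic polar coordinates. They remain true if $d$ is increased, so the case $d<q+1$ needs no separate proof.

**Step 1.** By (9) and (5), the expected cost of a probe is

$$\tilde O\Big(\sum_s s^{-d}\min\{1,(s/R)^{d-q}\}(s/w^2)^q\Big)=\tilde O(T).$$

Let $v^*$ be the least value of $\max_Z\varphi$ over spread sets $Z$ of $m$ leaves, with $v^*=\infty$ if there are none. By Lemma B.3 and Markov's inequality, each probe is carried out and hits a fixed minimizing set with probability at least $1/(4J+6)$. So with probability at least $1-\delta/2$, Step 1 ends with $\varphi(x)\le v^*-(C_1+6)w^2$.

**Step 2: size.** A low leaf has value at most $\varphi(x)+(C_1+5)w^2<v^*$. The set $Z$ is spread, since no leaf below a closed node is added to it. Therefore $|Z|<m$ throughout. It follows that every closed node has size at most $R$, and that at most $(R/s)^{d-q}$ closed nodes have size $s$. The sum $\Sigma$ of their sizes satisfies

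$$\Sigma\le(J+1)\,w\,(R/w)^{d-q}.$$

**Step 2: cost.** Nodes larger than $R$ cost $\tilde O(T)$ in total. Fix a size $t\le R$. Call a closed node *large* if its size is at least $t$, and *small* otherwise. The shells of large nodes lie below at most

$$C\sum_{t\le s\le R}(R/s)^{d-q}(s/t)^{d-1}\le C(R/t)^{d-1}$$

nodes of size $t$.

Each node was closed by a leaf that entered $Y$ either initially or through the shell of an earlier node. Call that earlier node its predecessor. If their sizes are $s$ and $s'$, they are within $2s+9s'$ of each other.

From a small node, follow predecessors until the sizes met sum to at least $t$, or until the next predecessor is large or absent. The sizes sum to less than $2t$, so the chain stays within distance $22t$.

Take a maximal $50t$-separated family of small nodes. Their chains are disjoint, so at most $\Sigma/t$ of them have total size at least $t$. The other members lie within $Ct$ of $x$ or of a large shell, so there are at most $C(R/t)^{d-1}$ of them. Every small shell lies within $Ct$ of the family.

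Thus $Y$ lies below at most $C((R/t)^{d-1}+\Sigma/t)$ nodes of size $t$. Up to logarithms, they cost

$$(R/t)^{d-1}(t/w^2)^q+R^{d-q}t^{q-1}w^{1-d-q}\le2(R/w)^{d-1}w^{-q}\le CT .$$

**Step 2: outcome.** Let $\Omega$ be the union of the balls of the closed nodes. Suppose $y\in\partial\Omega$ and $\varphi(y)\le\varphi(x)+w^2$. The leaf given by Lemma B.1 lies in a shell and is low. It therefore has a closed ancestor $z$, of some size $s$. But then $\mathrm{dist}(y,z)\le3w+2s<6s$, contradicting $y\in\partial\Omega$.

The same reasoning applied to the initial leaves shows that $x\in\Omega$. All low leaves of $Y$ also lie in $\Omega$. By Lemma B.2, Improve stays in $\Omega$, so the ball $U$ exists. Its radius is at most $6R$. By (10), the new point $x\in U$ satisfies:

$$\text{every leaf within }3w\text{ of }\partial U\text{ has value at least }\varphi(x)+(C_1+1)w^2. \tag{11}$$

**Step 3.** By (11) and Lemma B.1, $\varphi\ge\varphi(x)+w^2$ on $\partial U$. So Improve stays in $U$.

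We check that (11) survives the intersection with a covering ball $B$. Leaves within $3w$ of $\partial U$ still satisfy it. Any other leaf within $3w$ of $\partial B\cap U$ lies in $U$ and in the shell of $B$, so (10) applies to it.

There are $O(J)$ rounds, each costing $\tilde O(T)$ by (5) and (9). At the end $U$ contains $O(1)$ leaves. Suppose the last call returned a point $x'$ without stopping. By (10) and (11), every leaf within $3w$ of $x'$ would have value above $\varphi(x')+C_1w^2$, contradicting Lemma B.1.

Hence some call outputs a point $y$ with $\Theta(y)\le\varepsilon$. The value of $\varphi$ never increased, so $\varphi(y)\le\varphi(x_0)\le f(x_0)$. ∎

## D Proof Sketch of Theorem 4.2

We work at scale $1/\varepsilon$, where a gradient of constant size means nonstationarity. The hard function has a descending trench that passes through a chain of *rooms*. A room is a wide depression at a random location, and its gentle walls make it expensive to find. Its exit is a thin trench at a random place on its boundary. Inside the room, the way to the exit is a smaller copy of the whole construction.

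The parameters make three strategies equally costly: solving the smaller copies, scanning for exits, and searching for later rooms.

Symbols are reused in Appendices D and E. Points of $\mathbb R^d$ are written $(t,y)$ or $(s,y)$, with $y\in\mathbb R^{d-1}$. The notation $a\ll b$ means that $b/a$ is a positive power of $R$.

**Lemma D.1.** *Let $d\ge4q+4$ and $\beta=\beta_-$. Then (7) holds and $1<\beta<2$. There is $\mu\in(1,2)$ such that, for $R>1$, the numbers*

$$A=R^\beta,\quad \bar R=R^\mu,\quad \bar A=\bar R^\beta,\quad w=\bar A^{1/2},\quad S=\bar R\,(A/\bar A)^{1/d}$$

*satisfy*

$$w^q(w/R)^{d-1}=1/A,\qquad (\bar A/R)^q(R/S)^d=1/\bar A, \tag{12}$$

$$w\ll R\ll S\ll A\ll\bar A\le A\sqrt R. \tag{13}$$

*Proof.* Put $E=2(q+2)(q-1)(d-q-1)/\Lambda>0$. Direct expansion gives

$$P(\beta_+-u)=\Lambda u-(\beta_+-u)\big(E+(d+3q+3)u\big).$$

This is negative at $u=0$. Since $\beta_+<2$ and $\Lambda-2(d+3q+3)\ge d^2$, it is positive at $u=4(q+2)(q-1)/d^3$. Also $(q+2)(q-1)/(q+1)^3$ is largest at $q=\sqrt7$, where it is below $0.16$. This proves (7).

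Let $k=q+1\le d/4$, and note that $d\ge12$. As $\Lambda$ increases with $k$,

$$\beta_+\ge\frac{32(d-1)}{23d+12}\ge\frac{11}9 .$$

Hence $\beta>1.212$.

Put $\nu=2(d-1-\beta)/(d-1+q)\in(1,2)$ and $\mu=\nu/\beta$. Then $\bar A=R^\nu$, and the definition of $\nu$ is the first identity in (12). The equation $P(\beta)=0$ is equivalent to

$$d\mu=d-q+(q+2)\nu-\beta .$$

This is the second identity in (12), and it shows $\mu>1$.

It also gives $S=R^\omega$ with $\omega=1+(1+k(\nu-1))/d>1$. We have

$$k(\nu-1)\le\frac{k(d-k-2.4)}{d+k-2},$$

and the right side increases in $k$ on $[0,d/4]$. Therefore

$$\omega\le1.15+\frac1d-\frac{1.2}{5d-8}<1.211<\beta .$$

Finally, $\mu=\omega+(\nu-\beta)/d<4/3$, so $\nu-\beta=\nu(1-1/\mu)<1/2$. This proves (13). ∎

Write $K=A/R$ and $\bar K=\bar A/\bar R=K^\mu$. From (12) and (13) we obtain

$$K\le\bar K\le K^2,\qquad \bar K\le\bar A/R\le\min\{w,(A/w)^2\},\qquad w^q(w/S)^{d-1}\le1/\bar A. \tag{14}$$

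For the last inequality, $(S/R)^d\ge\bar A\ge R$ gives $(S/R)^{d-1}\ge\sqrt R\ge\bar A/A$.

**Trenches.** Let $\psi(y)=1-\exp(-|y|^2/(1-|y|^2))$ for $|y|<1$, and $\psi(y)=1$ otherwise. This function is smooth, and $|\nabla\psi|\ge2\sqrt\psi\,(1-\psi)$. Given functions $m<b_1\le b_0$, $\xi$, $r>0$ and $\varrho\ge0$ of $s$, and a point $z$, define

$$g=(1-\psi_1)m+(\psi_1-\chi)b_1+\chi b_0, \tag{15}$$

$$\psi_1=\psi\Big(\frac{y-\xi}{r}\Big),\qquad \chi=\psi\Big(\frac{(|y-z|-\varrho)_+}{R}\Big).$$

This is a trench with *floor* $m$, *center* $\xi$ and *radius* $r$. It is cut into a room at level $b_1$, which lies below the *bank* $b_0$. If $b_1=b_0$, we may set $\chi=0$, and we call the trench *plain*.

**Lemma D.2.** *Suppose that either $\xi=z$ and $r=R$, or $\chi=0$ wherever $\psi_1<1$. Put $\kappa=(b_1-m)/r$, and assume*

$$|\xi'|,|r'|,|\varrho'|\le C,\qquad 1\le-m'\le C\kappa,\qquad 1\le b_0',b_1'\le C\kappa^2 .$$

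*Then $|\nabla g|\ge c$.*

*Proof.* In both cases $0\le\chi\le\psi_1\le1$. In

$$\nabla_yg=(b_1-m)\nabla_y\psi_1+(b_0-b_1)\nabla_y\chi,$$

the two terms point the same way or one vanishes. Also $|\partial_s\psi_1|\le C|\nabla_y\psi_1|$, and likewise for $\chi$. Hence $|\partial_sg-D|\le C|\nabla_yg|$, where

$$D=(1-\psi_1)m'+(\psi_1-\chi)b_1'+\chi b_0' .$$

We are done if $|D|\ge1/2$. Otherwise, $\psi_1\le1/4$ forces $\psi_1\ge c/\kappa^2$, and $\psi_1\ge3/4$ forces $1-\psi_1\ge c/\kappa$. Since $\kappa\ge c$, in every case $|\nabla_yg|\ge2\kappa\sqrt{\psi_1}(1-\psi_1)\ge c$. ∎

The next lemma folds a long ascending tube into a small region.

**Lemma D.3.** *For every even $h\ge2$ there are $\ell\asymp h^d$, a multiple of $4$, and a smooth embedding*

$$\Gamma:[0,\ell]\times\{|y|\le5\}\to[0,t_1]\times\{|y|\le Ch\},\qquad t_1\le Ch,$$

*with the following properties.*

1. *$D\Gamma$, its inverse and $D^2\Gamma$ are bounded by $C$.*
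2. *The $t$-component of $\partial_s\Gamma$ is at least $ch^{1-d}$.*
3. *Near $s=0$, $\Gamma$ is the identity. Near $s=\ell$, it equals $(t_1+s-\ell,Oy)$ for a rotation $O$.*

*Proof.* Take a grid of $h^d$ points with a large constant spacing $C_0$, with one edge on the $t$-axis. Traverse it layer by layer in increasing $t$, snaking through each layer in the reverse order of the previous one. As $h$ is even, the path starts and ends on the axis. Add vertical end segments and round the corners by a fixed smooth pattern, keeping $t$ nondecreasing.

Add $h^{1-d}$ times the arclength to the $t$-coordinate. This decreases no distance between points of the curve. Let $\gamma$ be the result, parametrized by arclength. Its $t$-component has derivative at least $ch^{1-d}$, its curvature is $O(1/C_0)$, and its third derivative is bounded. Points at arclength distance $u$ are at least $c\min\{u,C_0\}$ apart.

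Let $n_2,\dots,n_d$ be a parallel normal frame, and set $\Gamma(s,y)=\gamma(s)+\sum_jy_jn_j(s)$. For large $C_0$ this is an embedding. Moreover, $\partial_s\Gamma$ is $\gamma'$ times a factor in $[1/2,3/2]$. The three properties follow. ∎

## E The Lower Bound

### E.1 The recursive construction

A *piece* is a pair $(v,\pi)$ consisting of a vector field and a nonnegative weight function. In the *reveal game with rate $\theta$*, a query at $x$ *triggers* each piece independently with probability $\theta\pi(x)$. The player learns which pieces were triggered and their values $v(x),\pi(x)$.

A **module** of scale $R$ and hardness $H$ consists of a random function $g$ on $[0,L]\times\mathbb R^{d-1}$, an *exit* $e$ uniform in $\{|y|\le R\}$, and a finite list of random pieces. One piece is called *last*. With $b(t)=A+Kt$, and deterministic $L\in[2R,CR]$ and $\Delta\in[0,CA]$, we require:

- **(M1)** $g=b$ for $|y|\ge L$. Near both ends, $g$ is a plain trench with bank $b$. Near $t=0$ it has floor $-Kt$, center $0$ and radius $R$. Near $t=L$ it has floor $-\Delta-K(t-L)$, center $e$ and radius $\sqrt A$.
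- **(M2)** $\nabla g$ is $C$-Lipschitz and $|\nabla g|\ge c$.
- **(M3)** $\nabla(g-b)=\sum v$. Each piece satisfies $|v|^q\le C\pi$ and $\pi\le A^{q/2}$, and vanishes for $|y|\ge L$. At most $C$ weights are nonzero at any point. The total *mass* $\sum\int\pi$ is at most $CA^qR^{d-q}$.
- **(M4)** The pieces other than the last are jointly independent of $e$. For $\theta\le A^{-q/2}$, any player making $k$ queries triggers the last piece with probability at most $Ck\theta/H$.

Below, every change of a parameter uses a fixed smooth step function, rescaled to the stated interval and constant near its ends.

**Base module.** Take $L=2R$ and a plain trench with floor $-Kt$. On the first half, shrink the radius from $R$ to $\sqrt A$. On the second half, move the center from $0$ to $e$. The restrictions of $\nabla(g-b)$ to the two halves are the pieces, the second being last. Their weights are $(A/r)^q$ inside the trench. Lemma D.2 applies, and (M4) holds trivially with $H=A^{-q/2}$.

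**Proposition E.1.** *For large $R$, a module of scale $R$ and hardness $H\le A$ yields a module of scale $\bar R$ and hardness $H\bar A/A$. Its constants depend only on $d$, $q$ and the old constants.*

*Proof.* **The coil.** Let $\bar b(t)=\bar A+\bar Kt$. On $0\le t\le\bar R$, use a plain trench with bank $\bar b$ and center $0$. Shrink its radius from $\bar R$ to $w$. Its floor starts at $0$, with slope changing from $-\bar K$ to $-1$.

Next attach the tube of Lemma D.3, with $h\asymp\bar R/S$, dilated by $S$. Call its embedding $\Gamma$ again. In tube coordinates, replace the background $\bar b$ by

$$B(s,y)=\bar b\big(\Gamma(s,\vartheta(|y|/S)\,y)\big),$$

where $\bar b$ is applied to the $t$-coordinate, and $\vartheta$ rises from $0$ on $[0,3]$ to $1$ on $[4,5]$. This agrees with $\bar b$ near the boundary of the tube. It satisfies $|\nabla B|\le C\bar K$ and $|\nabla^2B|\le C\bar K/S\le C$. By (13),

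$$\partial_sB\ge c\bar Kh^{1-d}\ge cA/S\ge1 .$$

For $|y|\le3S$, the background is a function $b_0(s)$ alone, with $1\le b_0'\le C\bar K$.

**The cells.** Cut the tube into $n\asymp\bar A/A$ cells of length $4S$. Make the following independent choices:

- a position $a_i$, uniform in the second quarter of cell $i$;
- a copy $(g_i,e_i)$ of the given module for each cell;
- points $z_2,\dots,z_{n+1}$, uniform in $\{|y|\le S\}$.

Put $z_1=0$. A plain trench with bank $b_0$, center $z_i$, radius $w$ and floor slope $-1$ runs from the start of cell $i$ to $a_i$. Five steps follow, using (15) with $z=z_i$. The third has length $L$, and the others have length $R/4$.

1. Widen the plain trench to radius $R$, and change the floor slope to $-K$.
2. Increase $\varrho$ from $0$ to $L$. Let $b_1$ have slope $K$, with $b_1-m=A$ at the end $s_*$ of this step. At its start $\chi=\psi_1$, so (15) agrees with the plain trench.
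3. Keep $\varrho=L$ and $b_1'=K$, and use the function
$$b_0+(b_1-b_0)(1-\chi)+(g_i-b)(s-s_*,y-z_i).$$
For $|y-z_i|\le L$ this is a translate of $g_i$ plus the constant $m(s_*)$. By (M1), it has the form (15) near both ends.
4. With center $z_i+e_i$, widen the trench from $\sqrt A$ to $w$. The slopes remain $b_1'=-m'=K$.
5. Blend $b_1$ into $b_0$ by a convex combination, and change the floor slope to $-1$.

These steps fit in a quarter of the cell because $R\ll S$. The plain trench then continues. In the last quarter of the cell, its center moves to $z_{i+1}$. Everything stays in $|y|\le2S$.

The floor drops by a deterministic amount of at most $4S+CA\le CA$ per cell. Hence $b_0-m\asymp\bar A$ throughout. Since $A\ll\bar A$, we also have $b_1\le b_0$.

After the coil, continue the plain trench over a length comparable to $\bar R$. Choose this length so that the total length $\bar L$ exceeds both $2\bar R$ and the radius of the coil. On this part, move the center to an independent uniform point $\bar e$ of $\{|y|\le\bar R\}$, and change the floor slope back to $-\bar K$. Call the resulting function $\bar g$. It satisfies (M1).

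**Property (M2).** By (14), Lemma D.2 applies with the following bounds.

| Part | $\kappa$ at least | $-m'$ at most | $b_0',b_1'$ at most |
|---|---|---|---|
| Before and after the coil | $\bar K$ | $\bar K$ | $\bar K$ |
| Plain trenches in the coil, including step 1 | $\bar A/R$ | $K$ | $C\bar K$ |
| Step 2 | $K/2$ | $K$ | $C\bar K$ |
| Steps 4 and 5 | $A/w$ | $K$ | $C\bar A/R$ |

In step 3, use (M2) for $g_i$ where $|y-z_i|\le L$. Elsewhere in that step, use the proof of Lemma D.2 with $\psi_1=1$. The background has gradient at least $c$. Thus $|\nabla\bar g|\ge c$ everywhere.

Since $\psi$ has zero derivative at the origin, $\nabla\chi$ is $C/R^2$-Lipschitz, even when $\varrho=0$. Also $|\xi''|,|r''|\le C/r$. The second derivatives of (15) are therefore bounded almost everywhere by a constant times

$$|m''|+|b_1''|+|b_0''|+\frac{|m'|+b_1'}{r}+\frac{b_0'+b_1'}{R}+\frac{b_1-m}{r^2}+\frac{b_0-b_1}{R^2}.$$

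Each term is bounded, by (13) and (14). The same holds for the room term in step 3. Gradients are at most $Cw\le CS$, and $|D^2\Gamma|\le C/S$. So (M2) also holds in the original coordinates.

**Property (M3).** The initial trench is a deterministic piece, with weight $(\bar A/r)^q$ inside it. The gradient of the background change is another, with weight $\bar K^q$ on the tube. In cell $i$, split $\nabla(\bar g-b_0)$ as follows.

- The *entry piece* is the part with $s<a_i$. Its weight is $w^q$ inside the trench.
- The *room piece* is all of steps 1 and 2, together with $\nabla[(b_1-b_0)(1-\chi)]$ in steps 3–5. Its weight is $(\bar A/r)^q$ inside the trench in step 1, and $(\bar A/R)^q$ on $|y-z_i|\le L+R$ in steps 2–5.
- The *inner pieces* are the translated pieces of $g_i$.
- The *exit piece* is $\nabla[(m-b_1)(1-\psi_1)]$ from step 4 to the end of the cell. Its weight is $w^q$ inside the trench.

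The trench after the coil is the last piece, with weight $w^q$ inside it. Under $\Gamma$, the fields transform as gradients and the weights as functions.

The pointwise conditions in (M3) are immediate. The room and inner pieces of one cell have mass at most $C\bar A^qR^{d-q}=CS^d/\bar A$, by (12). Its entry and exit pieces have mass at most $CSw^{d-1+q}\le CS^d/\bar A$, by (14). Since $nS^d\asymp\bar R^d$, the total mass, including the remaining three pieces, is at most $C\bar A^q\bar R^{d-q}$.

**Average weights.** Fix a query point. It lies in at most one cell. We need two bounds.

(a) If it lies in a cell $j\ge2$, the expected total weight of that cell's pieces at the point is at most $C/\bar A$. The same bound holds for the last piece.

Indeed, the weights of the room and inner pieces are translated by $(a_j,z_j)$, which has density at most $C/S^d$. We multiply this density by their mass. For the other pieces, the center of the trench at a given $s$ has density at most $C/S^{d-1}$. This remains true while the center moves, because one of its two independent endpoints has coefficient at least $1/2$. Now apply (14).

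(b) Given $a_i$ and $z_i$, the expected weight of exit piece $i$ at the point is at most $Cw^q(w/R)^{d-1}=C/A$. Here the center has density at most $C/R^{d-1}$.

**Property (M4).** Only the last piece depends on $\bar e$. Fix a player with $k\ge1$ queries, and put $k_0=\lceil2k/n\rceil$. Extend the player arbitrarily beyond $k$ queries.

We define a modified run with stages $1,\dots,n$. In stage $i$, hide the pieces of all later cells and the last piece. Call a trigger of a hidden piece a *skip*. The stage ends when exit piece $i$ or the last piece of $g_i$ is triggered, or after $k_0$ queries if that comes first. The modified run agrees with the real run until the first skip.

At the start of stage $i$, condition on the player's seed, the answers so far, the data of earlier cells, and $(a_i,z_i)$. The module $g_i$ and the data of later cells are independent of all this, because no answer has used them.

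Consider $k_0$ further queries in which exit piece $i$ and the last piece of $g_i$ are hidden as well. The queries of stage $i$ are an initial segment of these. By (M4) for $g_i$, these query points are independent of $e_i$, $z_{i+1}$ and all later data. They also form a valid strategy in the reveal game for $g_i$.

By (M4) and (b), the stage ends through a trigger with conditional probability at most

$$Ck_0\theta\,(1/H+1/A)\le Ck_0\theta/H .$$

By (a), it contains a skip with conditional probability at most $Ck_0\theta/\bar A$.

At most $\min\{n,k\}$ stages begin within $k$ queries, and $\min\{n,k\}\,k_0\le3k$. A skip within $k$ queries thus has probability at most $Ck\theta/\bar A$.

If all $n$ stages end within $k$ queries, then $k\ge n$, so $k_0\le3k/n$. Moreover, at least $n/2$ stages must end through a trigger. By Markov's inequality this has probability at most $Ck\theta/(nH)$.

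The real run can trigger the last piece only in one of these two events. Since $nH\asymp H\bar A/A\le\bar A$, this proves (M4). ∎

The ratio $H/A$ is unchanged by Proposition E.1. Apply the proposition $J$ times, starting from a base module of scale $R^{\mu^{-J}}$. For a sufficiently large fixed $J=J(\eta)$, we obtain a module of scale $R$ with

$$H=R^{\beta-\beta(1+q/2)\mu^{-J}}\ge R^{\beta-\eta/2}. \tag{16}$$

Its constants are independent of $R$.

### E.2 Proof of Theorem 4.2

Inequality (7) is part of Lemma D.1. Take the module in (16).

**Ending the trench.** Continue its final trench over $L\le t\le L+R$, multiplying $g-b$ by a cutoff that falls from $1$ to $0$. Put $g=b$ afterwards. The gradient remains $C$-Lipschitz. It has norm at least $c$ outside the *terminal tube*

$$\{L\le t\le L+R,\ |y-e|\le\sqrt A\}.$$

Add $\nabla(g-b)$ on this tube as a *terminal piece*, with weight $A^{q/2}$. Since $\sqrt A\le w$, (12) shows that its expected weight at a fixed point is at most $1/A$.

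**Placing the module on $\mathcal M$.** Fix a constant $C_2>L/R+1$, and let $Q=[0,C_2]\times\{|y|\le C_2\}$. Choose smooth functions as follows.

- $m_0(t)$ equals $-t$ for $t\le1/4$ and $1+t$ for $t\ge1$. In between it is at most $1+t$ and has one critical point, a nondegenerate minimum.
- $h_0\ge0$ equals $1+t-m_0$ for $t\ge-1/4$.
- $u_1\ge0$ vanishes exactly on $[-1/4,C_2]$.
- $u_2$ vanishes on $[0,C_2]$, has positive derivative afterwards, and tends to infinity.

Set

$$f_0(t,y)=m_0(t)+h_0(t)\psi(y)+u_1(t)|y|^2+u_2(|y|).$$

If $y\ne0$ and $\nabla_yf_0=0$, then $\partial_tf_0=1$. So $f_0$ is proper and has exactly one critical point, a nondegenerate minimum on the axis. By the Morse lemma and a gradient-like flow, each of its sublevel sets above the minimum is a ball in coordinates where $f_0$ is the squared norm plus a constant.

Take a Morse function $F_0$ on $\mathcal M$ with a unique global minimizer. After an increasing affine change of its values, some sublevel set $V$ of $F_0$ has a chart in which $F_0=f_0$ and whose interior contains $Q$. These choices do not depend on $R$.

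By (M1), $g(Ru)=Af_0(u)$ for $u\in Q$ near $\partial Q$. We may therefore define

$$F(u)=R^{-2}g(Ru)\ \text{ on }Q,\qquad F=AR^{-2}F_0\ \text{ elsewhere}.$$

Its gradient is bounded and $C$-Lipschitz. On $V$, it has norm at least $c/R$ outside the rescaled terminal tube.

Extend $F$ to the ambient space by nearest-point projection and a fixed cutoff. Let $f=c_0F$ for a small constant $c_0$, and choose $x_0\in\partial V$. Take $R=c_1/\varepsilon$, with $c_1$ so small that the gradient bound for $f$ exceeds $\varepsilon$.

If $x$ is an $\varepsilon$-solution, then $f(\hat x)\le f(x_0)$, so $\hat x\in V$. Also, the Riemannian gradient at $\hat x$ has norm at most $\varepsilon$. Thus $\hat x$ lies in the terminal tube. Since $|x-\hat x|\le\lambda\varepsilon$, the output $x$ determines $e$ up to an error $C\sqrt A$.

**The oracle.** Outside $Q$, return the exact gradient, which is deterministic. Inside $Q$, play the reveal game with $\theta=R^{-q}\le A^{-q/2}$ and form

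$$\frac{c_0}{R}\Big(\nabla b+\sum_{\text{triggered}}\frac{v}{\theta\pi}\Big).$$

Return the tangent vector that this coordinate gradient represents. By (M3) it is unbiased.

Because $|v|^q\le C\pi$ and $q(p-1)=p$, one piece contributes a $p$-th moment of at most

$$Cc_0^pR^{-p}|v|^p(\theta\pi)^{1-p}\le Cc_0^p .$$

Only $C$ pieces are present at any point. For small $c_0$, Assumptions 3.2–3.4 therefore hold and $\nabla f$ is $\rho$-Lipschitz.

**The bound.** Consider an algorithm with $k\le\varepsilon^{-q-\beta+\eta}$ queries. Run it with the last and terminal pieces hidden. This run is independent of $e$, so its output locates $e$ within $C\sqrt A$ with probability at most $C(\sqrt A/R)^{d-1}$.

By (M4), (16) and the bound on the terminal weight, the real run differs from this one with probability at most

$$Ck\theta\,(1/H+1/A)\le CR^{-\eta/2}.$$

Both probabilities tend to zero. Hence the success probability, averaged over the instance, is at most $1/10$ for small $\varepsilon$. Some fixed instance attains this bound.

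**Spheres.** Let $F_0$ be a height function, which has exactly two critical points. Insert independent modules at both, reversing the sign at the maximum. Every point with gradient at most $\varepsilon$ now lies in one of the two terminal tubes. The preceding argument applies to each module, with the other simulated by the player. A union bound finishes the proof without using the value condition in (3). ∎
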